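# Multilevel Accelerated Projection Algorithm and Graph-Dependent Message Bounds for Distributed Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies $m$ agents that minimize a sum of Lipschitz convex functions, given through smoothing functions, under private set constraints. The network is a known, static, connected graph. The algorithm of Zhao, Liao, and He reduces a penalized objective error to $O(\log(k)/k)$ with at least $km$ messages and $km$ gradient evaluations. Known methods bring this to order $m/k$. We propose a randomized multilevel algorithm, coordinated by one agent, whose expected penalized error is $O(\Theta/k)$ within the same expected budget, once $k$ is at least of order $\log m$. The graph constant $\Theta$ can be made at most $3m$ on every graph, $O(\sqrt m\log^2m)$ on square grids, and $O(\sqrt m)$ on grids of any fixed higher dimension. When the penalty is exact, the bound also controls the objective error and the constraint violation. On every connected graph we prove a lower bound for zero-respecting algorithms in high dimension that matches the upper bound within a factor $O(\log^5m)$.**

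***Index Terms*—Convergence rate, message complexity, nonsmooth convex, smoothing approximation, variance reduction.**

## I. Introduction

In distributed optimization, each agent holds a private objective function and constraint set, and information travels only along the edges of a network. Projected subgradient algorithms [2] are the classical tool for nonsmooth objectives. Faster algorithms exist when the objectives have computable smooth approximations.

Zhao, Liao, and He [1] combined such approximations with a 1-norm penalty and Nesterov's extrapolation in their distributed smoothing accelerated projection algorithm (DSAPA). Their main theorem bounds the penalized objective error after $k$ iterations by $O(\log(k)/k)$. In each iteration, every agent evaluates a gradient, computes a projection, and sends a vector to every neighbor.

Removing the logarithm alone would not be new. Smoothing attains $O(1/k)$ [3], [4], and so do decentralized primal-dual methods when $k$ counts communication rounds [5], [6]. This order is optimal in the usual black-box models [6], [7]. Later complexity results treat time-varying networks [8], affine constraints [9], and limited bandwidth [10], and measure communication in rounds or time.

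These results leave open whether the whole network must work in every round. The question matters in sensor networks, where every transmission consumes energy. An algorithm that activates all agents in each of $1/\epsilon$ rounds sends at least order $m/\epsilon$ messages.

For computation, this cost is avoidable. Smoothing with accelerated variance reduction [11] needs only about $\sqrt m/\epsilon$ oracle calls, which is optimal [12]. However, if each sampled gradient is routed separately over a graph of diameter $D$, the message bound is $D\sqrt m/\epsilon$. On a square grid this is again $m/\epsilon$. Retuning the batch size and epoch length lowers that cost, and token algorithms [13] also save messages. We know of no earlier bound that approaches $\sqrt m/\epsilon$ on the square grid, or that is nearly optimal on every graph.

There are two obstacles.

1) A small sample of agents is expensive per agent to reach, while a large sample shares its routes. Samples of many sizes should therefore be refreshed at different frequencies. The error of a large sample then persists over many accelerated steps.
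2) On an irregular graph, remote agents should be contacted rarely. Their smoothing parameters and sampling probabilities must be chosen together with the routes.

Under Assumptions 1–3 below, the contributions are as follows.

1) We give a multilevel smoothing accelerated projection algorithm (MSAPA). With at most $km$ messages and $km$ oracle calls in expectation, its expected penalized error is $O(\Theta/k)$ for $k\ge c\log m$ (Theorem 1). The bound covers the penalized objective of [1].
2) We introduce a graph parameter $\Lambda$ and construct routes with $\Theta=O(\Lambda\log^5m)$ on every connected graph (Proposition 3).
3) We prove that zero-respecting algorithms have worst-case error $\Omega(\Lambda/k)$ on that same graph, even with unlimited local computation (Theorem 2).

Several ingredients come from earlier work. Nested gradient estimators were used for nonconvex finite sums in [14]. Pulling the query point toward a snapshot is the negative momentum of [11], and anchoring the proximal step appears in [15], [16]. The cost of serving random terminals by a fixed tree was studied in [17], and the ball-carving procedure is classical [18]. The lower bound combines the split chains of [6], [7] with the orthogonal blocks of [12]. What is new is the accelerated analysis with anchors at all time scales, its coupling with routing, and the matching graph parameter.

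**TABLE I. Leading terms of the total cost for error $\epsilon$ per agent**

| Algorithm | Messages | Messages, square grid | Oracle calls |
|---|---|---|---|
| DSAPA [1] | $\lvert\mathcal E\rvert\epsilon^{-1}\log\epsilon^{-1}$ | $m\epsilon^{-1}\log\epsilon^{-1}$ | $m\epsilon^{-1}\log\epsilon^{-1}$ |
| Primal-dual gossip [6] | $\lvert\mathcal E\rvert\sqrt\chi/\epsilon$ | $m^{3/2}/\epsilon$ | $m/\epsilon^2$ (subgradients) |
| Smoothing [3] over a spanning tree | $m/\epsilon$ | $m/\epsilon$ | $m/\epsilon$ |
| [11], [12], standard parameters, routed | $D\sqrt m/\epsilon$ | $m/\epsilon$ | $\sqrt m/\epsilon$ |
| **MSAPA** (in expectation) | $\min\{m,\Lambda\log^5m\}/\epsilon$ | $\sqrt m\log^2(m)/\epsilon$ | $\sqrt m/\epsilon$ |
| **Lower bound** (zero-respecting) | $\Lambda/\epsilon$ | $\sqrt m/\epsilon$ | see [12] |

Here $\mathcal E$ is the edge set and $\chi$ is the condition number of the graph Laplacian. Regularity, penalty, and distance constants are suppressed.

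Section II collects preliminaries, and Section III states the problem. Section IV presents the algorithm and both theorems. Section V evaluates the bounds on specific networks, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and logarithms have base 2. The letter $c$ denotes a positive absolute constant that may change between occurrences. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz on $R^n$. For weights $\pi_i$, we write $\pi(A)=\sum_{i\in A}\pi_i$.

## II. Preliminary Results

### A. Projection Operator

Let $P_\Omega$ be the projection onto a nonempty closed convex set $\Omega$, and let $d_\Omega(x)=\|x-P_\Omega(x)\|$. The following properties of the Moreau envelope are standard [19, Chs. 6 and 10].

*Lemma 1:* For $\rho\ge0$ and $\beta>0$, the function
$$\psi_{\Omega,\beta}(x)=\min_y\{\rho d_\Omega(y)+\tfrac\beta2\|x-y\|^2\}$$
is convex and $\beta$-smooth, and $0\le\rho d_\Omega-\psi_{\Omega,\beta}\le\rho^2/(2\beta)$. Its gradient is zero on $\Omega$ and equals $\min\{\beta,\rho/d_\Omega(x)\}(x-P_\Omega(x))$ elsewhere.

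### B. Convex Analysis

Write $\mathcal D_\phi(a,b)=\phi(a)-\phi(b)-\langle\nabla\phi(b),a-b\rangle$.

*Lemma 2 ([20, Th. 2.1.5]):* If $\phi$ is convex and $\beta$-smooth, then
$$\tfrac1{2\beta}\|\nabla\phi(a)-\nabla\phi(b)\|^2\le\mathcal D_\phi(a,b)\le\tfrac\beta2\|a-b\|^2 .$$

### C. Smoothing Approximation

*Definition 1:* A family $\hat f(\cdot,\mu)$, $\mu>0$, is a $(\kappa,L)$-smoothing of $f$ if $\hat f(\cdot,\mu)$ is convex and $(L/\mu)$-smooth, and $|\hat f(x,\mu)-f(x)|\le\kappa\mu$ for all $x\in R^n$.

### D. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $m\ge2$ agents, diameter $D$, and maximum degree $\Delta$. A *message* carries one vector of $R^n$, with at most two integer labels, over one edge.

A *routing tree* is a finite rooted tree whose nodes are hosted by agents. An agent may host several nodes, exactly one of which is marked as its *terminal*. For a tree edge $e$, let $|e|$ be the distance in $\mathcal G$ between the hosts of its endpoints, and let $V_e$ be the set of agents whose terminals lie below $e$. Sending a vector across $e$ costs $|e|$ messages. Every rooted spanning tree is a routing tree.

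*Definition 2:* A *design* is a routing tree together with a positive probability vector $\pi$ on $\mathcal V$ such that $\sum_i1/\pi_i\le2m^2$. Its cost function is
$$S(b)=\sum_e|e|\min\{1,b\,\pi(V_e)\}.\tag{1}$$

If each agent $i$ is selected with probability at most $b\pi_i$, then $S(b)$ bounds the expected length of the subtree joining the selected terminals to the root.

*Definition 3:* The *separation number* of $\mathcal G$ is
$$\Lambda=\max\ \frac rm\Big(\sum_{j=2}^{q}|A_j|^{2/3}\Big)^{3/2}.\tag{2}$$
The maximum runs over integers $r\ge1$, $q\ge2$ and nonempty sets $A_1,\dots,A_q\subset\mathcal V$ at pairwise distance at least $r$, ordered so that $|A_1|\ge\dots\ge|A_q|$.

Taking all singletons and $r=1$ gives
$$\Lambda\ge(m-1)^{3/2}/m\ge\sqrt m/3.\tag{3}$$

## III. Nonsmooth Convex Optimization Problem and Its Reformulation

### A. Problem Formulation

Agent $i$ holds a function $f_i$ and a nonempty closed convex set $\Omega_i\subset R^n$. The problem is
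$$\min\ F(x)=\sum_{i=1}^mf_i(x),\quad\text{s.t. }x\in\bigcap_{i=1}^m\Omega_i.\tag{4}$$

*Assumption 1:* Each $f_i$ is convex and $M$-Lipschitz on $R^n$. Problem (4) has a solution $x^*$, with value $F^*$.

*Assumption 2:* Each $f_i$ has a $(\kappa,L)$-smoothing $\hat f_i$, where $\kappa,L>0$.

*Assumption 3:* The graph is undirected, connected, static, and known in advance.

An *oracle call* is one gradient of $\hat f_i$ and one projection onto $\Omega_i$, made by one agent.

The regularity conditions in [1] are stated on the constraint sets. We require them on $R^n$, because gradients are evaluated outside these sets, as they also are in DSAPA. All examples in [1] satisfy our versions.

### B. Reformulation

The objective bounded in [1, Th. 1] is
$$\Gamma(x_1,\dots,x_m)=\sum_if_i(x_i)+\Upsilon\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|_1,\qquad x_i\in\Omega_i .$$
We use a penalty that is separable over the agents. For $\rho\ge0$, put
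$$H_i=f_i+\rho d_{\Omega_i},\qquad H=\sum_iH_i,\qquad G^2=2\kappa L+(M+\rho)^2 .\tag{5}$$
Then $H(x^*)=\Gamma(x^*,\dots,x^*)=F^*$, and each $H_i$ is $G$-Lipschitz. By Lemma 1, the function
$$H_{i,\beta}=\hat f_i(\cdot,2L/\beta)+\psi_{\Omega_i,\beta/2}$$
is convex and $\beta$-smooth. Its gradient costs one oracle call, and
$$|H_{i,\beta}-H_i|\le G^2/\beta.\tag{6}$$

Call $\rho_0\ge0$ *exact* if $F(x)+\rho_0\sum_id_{\Omega_i}(x)\ge F^*$ for all $x$.

*Lemma 3:* Let $\rho_\Upsilon=M+\Upsilon\Delta\sqrt n$.

i) If $\rho\ge\rho_\Upsilon$, then $\Gamma(P_{\Omega_1}x,\dots,P_{\Omega_m}x)\le H(x)$ for all $x$. In particular, $\rho_\Upsilon$ is exact whenever $\min\Gamma=F^*$.

ii) If $\rho/2$ is exact, then $|F(x)-F^*|$ and $\frac\rho2\sum_id_{\Omega_i}(x)$ are both at most $H(x)-F^*$.

*Proof:* Let $x_i=P_{\Omega_i}x$. Then $f_i(x_i)\le f_i(x)+Md_{\Omega_i}(x)$ and $\|x_i-x_j\|_1\le\sqrt n\,(d_{\Omega_i}(x)+d_{\Omega_j}(x))$. Summing proves i).

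For ii), exactness gives
$$H(x)-F^*\ge\tfrac\rho2\sum_id_{\Omega_i}(x)\ge F^*-F(x).$$
Also $H\ge F$, which bounds $F(x)-F^*$. ∎

*Remark 1:* The identity $\min\Gamma=F^*$ is asserted in [1, Lemma 3], but it needs a constraint qualification. Take two unit discs centered at $(0,\pm1)$, and let both objectives be the first coordinate. Only the origin is feasible, so $F^*=0$. At the points $(-a,\pm(1-\sqrt{1-a^2}))$ we have $\Gamma\le-2a+2\Upsilon a^2$, which is negative for small $a>0$. We therefore state exactness as a hypothesis wherever it is used.

## IV. Main Results

### A. Multilevel Smoothing Accelerated Projection Algorithm (MSAPA)

Fix a design, a starting point $x^0$, and any $R>0$. Let $h=\lceil\frac12\log m\rceil$, and define
$$\theta_\ell=2^{-\ell-2}\Big(\frac1{(1+|\ell-h|)^2}+\frac h{(h+\ell)^2}\Big),\quad\ell\ge1,$$
$$b_\ell=\theta_{\ell+1}^{-2},\qquad p_{i\ell}=\min\{1,b_\ell\pi_i\},\quad\ell\ge0 .$$
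The graph constant of the design is
$$\Theta=\sqrt m+\sum_{\ell\ge0}2^{-\ell}S(b_\ell).\tag{7}$$

Set $\bar x_3=x^0$. Stage $s=4,5,\dots$ maps $\bar x_{s-1}$ to $\bar x_s$. Its parameters are
$$T=2^s,\quad\tau=\frac8T,\quad B=\frac{mGT}{8R},\quad\eta=\frac1{48B\tau},\quad\theta_0=1-\sum_{\ell=1}^s\theta_\ell .$$
It works with $\phi_i=H_{i,B\pi_i}$ and $\Phi=\sum_i\phi_i$. Thus an agent that is sampled rarely smooths its function more heavily.

Put $z^j=x^0$ and $y^j=\bar x_{s-1}$ for $j<0$. For $0\le t<T$ and $0\le\ell\le s$, let $t_\ell=2^\ell\lfloor t/2^\ell\rfloor$. The *anchors* of level $\ell$ are the averages over the last completed block of length $2^\ell$:
$$\bar z_\ell^t=2^{-\ell}\sum_{j=t_\ell-2^\ell}^{t_\ell-1}z^j,\qquad\bar y_\ell^t=2^{-\ell}\sum_{j=t_\ell-2^\ell}^{t_\ell-1}y^j .$$

For each $\ell<s$, a fresh sample $I_\ell^t\subset\mathcal V$ is drawn whenever $2^\ell$ divides $t$. It contains each agent $i$ independently with probability $p_{i\ell}$. At other times, $I_\ell^t=I_\ell^{t-1}$.

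For $t=0,\dots,T-1$, the root computes
$$\begin{cases}
v_0^t=\sum_{\ell=0}^s\theta_\ell\big(\tau\bar z_\ell^t+(1-\tau)\bar y_\ell^t\big),\qquad v_\ell^t=\bar y_\ell^t\ \ (1\le\ell\le s)\\[3pt]
g^t=\nabla\Phi(\bar x_{s-1})+\sum_{\ell=0}^{s-1}\sum_{i\in I_\ell^t}p_{i\ell}^{-1}\big(\nabla\phi_i(v_\ell^t)-\nabla\phi_i(v_{\ell+1}^t)\big)\\[3pt]
z^t=\sum_{\ell=0}^s\theta_\ell\bar z_\ell^t-\eta g^t\\[3pt]
y^t=v_0^t-\tau\eta g^t .
\end{cases}\tag{8}$$
The output of the stage is
$$\bar x_s=\frac{\sum_{t=0}^{T-1}a_ty^t}{\sum_{t=0}^{T-1}a_t},\qquad a_t=1-(1-\tau)\sum_{\ell:\,2^\ell<T-t}\theta_\ell .\tag{9}$$
It is broadcast, and agent $i$ keeps $P_{\Omega_i}(\bar x_s)$.

The level-$\ell$ term of $g^t$ changes only when $2^\ell$ divides $t$. At those times, $v_\ell^t$ and $v_{\ell+1}^t$ travel down the routing tree to the sampled terminals, and the weighted differences are added on the way back. The full gradient is computed once per stage. This computation and the broadcast use a breadth-first spanning tree.

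*Remark 2:* Sampling needs no extra messages. For each child edge $e$, a node stores the probability $1-\prod_{i\in V_e}(1-p_{i\ell})$ that $V_e$ meets the sample. The root draws these events independently, together with the event for its own terminal if it is one. A contacted node does the same, conditioned on at least one success. This generates the required distribution.

The design depends only on the graph and is computed once. Its setup cost is not counted below.

### B. Convergence Analysis

*Proposition 1:* The parameters have the following properties.

(i) $\theta_0\ge\frac12$, $\ \sum_{\ell=0}^s2^\ell\theta_\ell\le2$, and $\theta_{\ell+1}\le2\theta_\ell$ for $\ell\ge0$.

(ii) $b_\ell\le64\cdot4^\ell(2+|\ell-h|)^4$ for all $\ell$, and $b_\ell\le c\,4^\ell h^2$ for $\ell\le3h$.

(iii) $\sum_{\ell\ge0}2^{-\ell}\min\{m,b_\ell\}\le c\sqrt m$.

(iv) $\Theta\le\sqrt m+c\log m\sum_e|e|\sqrt{\pi(V_e)}$.

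*Proof:* See Appendix A. ∎

*Proposition 2:* For each stage $s$ there is a deterministic $q_s\in[0,\frac15]$ such that, for every $u\in R^n$,
$$\mathbb E[\Phi(\bar x_s)-\Phi(u)\mid\bar x_{s-1}]\le q_s\big(\Phi(\bar x_{s-1})-\Phi(u)\big)+\frac{384B\|x^0-u\|^2}{T^2}.$$

*Proof:* See Appendix B. ∎

*Proposition 3:* Every connected graph has a design with $\Theta\le\min\{3m,\ c\Lambda\log^5m\}$.

*Proof:* See Appendix C. ∎

To compare with [1] at equal cost, let $s(k)$ be the largest $s\ge3$ for which stages $4,\dots,s$ use at most $km$ messages and at most $km$ oracle calls in expectation. Put
$$x^k=\bar x_{s(k)},\qquad x_i^k=P_{\Omega_i}(x^k).$$
For comparison, $k$ iterations of DSAPA use $2|\mathcal E|k\ge km$ messages and $km$ oracle calls.

*Theorem 1:* Let Assumptions 1–3 hold, and put $\bar R=R+\|x^0-x^*\|^2/R$. For every design and every $\rho\ge0$, MSAPA has the following properties.

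(I) For $s\ge4$,
$$\mathbb EH(\bar x_s)-F^*\le80\,mG\bar R\,2^{-s}.\tag{10}$$
In expectation, computing $\bar x_s$ takes at most $c(\Theta2^s+m\log m)$ messages and $c(\sqrt m\,2^s+m\log m)$ oracle calls.

(II) There are absolute constants $c_0,c_1$ such that, for $k\ge c_0\log m$,
$$\mathbb EH(x^k)-F^*\le\frac{c_1G\bar R\,\Theta}{k}.\tag{11}$$
If $\rho\ge\rho_\Upsilon$, the same bound holds for $\mathbb E\,\Gamma(x_1^k,\dots,x_m^k)-F^*$.

(III) Suppose that $\rho>0$ and $\rho/2$ is exact. For $k\ge c_0\log m$, the right side of (11) also bounds $\mathbb E|F(x^k)-F^*|$ and $\frac\rho2\sum_i\mathbb E\|x_i^k-x^k\|$. Almost surely, every cluster point of $\{x^k\}$ and of each $\{x_i^k\}$ solves (4).

*Proof:* (I): By (6) and Definition 2, in stage $s$ we have
$$|\Phi-H|\le\sum_i\frac{G^2}{B\pi_i}\le\frac{2m^2G^2}B=\frac{16mGR}T .$$
Let $E_s=\mathbb EH(\bar x_s)-F^*$. Proposition 2 with $u=x^*$ gives
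$$E_s\le q_sE_{s-1}+2(1+q_s)\frac{16mGR}T+\frac{48mG\|x^0-x^*\|^2}{RT}\le q_sE_{s-1}+\frac{48mG\bar R}{2^s}.$$
Since $H$ is $mG$-Lipschitz, $E_3\le mG\|x^0-x^*\|\le mG\bar R$, so (10) holds for $s=3$. It follows for all $s$ by induction, because $\frac25\cdot80+48=80$.

In stage $s$, level $\ell$ is refreshed $2^{s-\ell}$ times. A refresh sends three vectors across each tree edge that it uses. In expectation it therefore costs at most $3S(b_\ell)$ messages and $2\min\{m,b_\ell\}$ oracle calls. The full gradient and the output add at most $3m$ messages and $2m$ calls.

By (7) and Proposition 1(iii), stages $4,\dots,s$ cost at most $6\Theta2^s+3ms$ messages and $c\sqrt m\,2^s+2ms$ calls. Finally, $s\le h+2^{s-h}$ gives $ms\le mh+\sqrt m\,2^s$, which proves the stated counts.

(II): Let $s=s(k)$. Completing stage $s+1$ exceeds one of the two budgets. As $\Theta\ge\sqrt m$, part (I) yields
$$km<c(\Theta2^{s+1}+m\log m).$$
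For $k\ge2c\log m$, this implies $2^s>km/(4c\Theta)$. Substituting into (10) proves (11). The claim about $\Gamma$ follows from Lemma 3 i).

(III): The two bounds follow from Lemma 3 ii). The variables $H(\bar x_s)-F^*$ are now nonnegative, and their expectations are summable by (10). Hence they tend to zero almost surely. By Lemma 3 ii), $F(\bar x_s)\to F^*$ and $d_{\Omega_i}(\bar x_s)\to0$ for all $i$. Since $s(k)\to\infty$, the claim follows by continuity. ∎

### C. Lower Bound on Every Graph

We use a version of the model of [6], [7] in which only messages are charged.

*Definition 4:* In a *zero-respecting* algorithm, each agent has a set of known coordinates, initially empty. An agent may call its oracle at any point supported on its known coordinates, with any $\mu$. It then knows the supports of the returned vectors. A message passes all known coordinates of the sender to the receiver. The output is supported on coordinates known to at least one agent.

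The schedule may be random, adaptive, and centrally coordinated, and local computation is unlimited. DSAPA and MSAPA, started at zero, are zero-respecting on the instances below.

*Theorem 2:* Let $\mathcal G$ be any connected graph, and let $k\ge1$ and $G,R>0$. There is an instance of (4), in a dimension depending on $\mathcal G$ and $k$, with the following properties. It satisfies Assumptions 1–3, has $\Omega_i=R^n$ and $\|x^*\|=R$, and has constant $G$ in (5) with $\rho=0$. Every zero-respecting algorithm that sends at most $km$ messages in expectation returns a point $x$ with
$$\mathbb EF(x)-F^*\ge\frac{GR\Lambda}{2000\,k}.\tag{12}$$

*Proof:* By scaling the objectives, it suffices to treat $G=\sqrt6$. Let $K=2km$.

*Step 1: The instance.* Let $r$ and $A_1,\dots,A_q$ attain (2). For $1\le p\le q/2$, put $X_p=A_{2p}$ and $w_p=|X_p|$, and choose $Y_p\subset A_{2p-1}$ with $|Y_p|=w_p$. Define
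$$W=\sum_pw_p^{2/3},\qquad\sigma_p=w_p^{2/3}/W,\qquad n_p=2\lceil8K\sigma_p/r\rceil .$$
The sets are sorted by size, so $W\ge\frac12\sum_{j\ge2}|A_j|^{2/3}$. Hence
$$rW^{3/2}\ge m\Lambda/3.\tag{13}$$

Block $p$ of the variable has coordinates $x_{p,1},\dots,x_{p,n_p}$. Introduce the constant $x_{p,0}=R\sqrt{\sigma_p/n_p}$ and the differences $\delta_{p,j}=x_{p,j}-x_{p,j-1}$ for $1\le j\le n_p$. Set
$$f_i=\Big(\sum_{j\text{ odd}}\delta_{p,j}^2\Big)^{1/2}\ \ (i\in X_p),\qquad f_i=\Big(\sum_{j\text{ even}}\delta_{p,j}^2\Big)^{1/2}\ \ (i\in Y_p),$$
and $f_i=0$ for all other agents. Take $\hat f_i=(f_i^2+\mu^2)^{1/2}$.

Each $f_i$ is the norm of an affine map whose linear part has norm at most $\sqrt2$. Thus we may take $M=\sqrt2$, $\kappa=1$, and $L=2$, which gives $G=\sqrt6$. The point with $x_{p,j}=x_{p,0}$ for all $p,j$ has norm $R$ and value $F^*=0$.

*Step 2: The cost of finishing a block.* Order the events of a run in time, breaking ties arbitrarily. Call block $p$ finished if some agent knows its last coordinate.

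A gradient can be nonzero only in coordinates that occur in a nonzero difference held by the agent. Therefore the coordinates of block $p$ are first discovered one at a time and in order, the odd ones in $X_p$ and the even ones in $Y_p$.

Fix an odd $j$. Until $j+1$ is first discovered, only agents in $X_p$ can learn $j$ from their oracles. The agent in $Y_p$ that first discovers $j+1$ must know $j$. So a chain of messages leads from $X_p$ to $Y_p$ between the first discoveries of $j$ and $j+1$.

Let $Z_p$ be the set of agents at distance less than $r/2$ from $X_p$. Each such chain contains at least $r/2$ messages sent from $Z_p$. Chains for different odd $j$ occupy disjoint time intervals. Finishing block $p$ thus requires at least $(n_p/2)(r/2)\ge4K\sigma_p$ messages sent from $Z_p$.

The sets $Z_p$ are disjoint. Hence, in a run with at most $K$ messages, the finished blocks have total weight $\sum\sigma_p\le\frac14$.

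*Step 3: The remaining error.* Each $Z_p$ contains at least $r/2$ agents, so there are at most $2m/r$ blocks. Those with $8K\sigma_p<r$ have total weight at most $m/(4K)\le\frac14$. In a run with at most $K$ messages, blocks of total weight at least $\frac12$ are therefore unfinished and satisfy $n_p\le32K\sigma_p/r$.

For such a block, the output has $x_{p,n_p}=0$, so $\sum_j\delta_{p,j}=-x_{p,0}$. By the Cauchy–Schwarz inequality, the block contributes to $F$ at least
$$w_p\Big(\sum_j\delta_{p,j}^2\Big)^{1/2}\ge\frac{w_pR\sqrt{\sigma_p}}{n_p}\ge\frac{rW^{3/2}R\,\sigma_p}{32K}.$$
Summing and using (13), we obtain
$$F(x)\ge\frac{m\Lambda R}{192K}\ge\frac{GR\Lambda}{1000k}.$$
By Markov's inequality, a run uses at most $K$ messages with probability at least $\frac12$. Since $F\ge0$, (12) follows. ∎

For $x^0=0$ and $\|x^*\|\le R$, we have $\bar R\le2R$. By Proposition 3, the bounds (11) and (12) then differ by a factor $O(\log^5m)$ on every connected graph, uniformly in $k\ge c_0\log m$.

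## V. Examples

The examples are analytical, and all use uniform $\pi$.

*Example 1 (Breadth-first trees):* Here $\sum_e\pi(V_e)$ is the average depth of an agent, which is at most $D$. Proposition 1(iv) and the Cauchy–Schwarz inequality give
$$\Theta\le c\sqrt{mD}\log m .$$
Stage $s$ has fewer than $2^{s+1}$ refreshes, each taking $O(D)$ rounds. Thus error $\epsilon\le G\bar R$ per agent is reached in $O(DG\bar R/\epsilon)$ rounds, the same order as for synchronous smoothing over the tree.

*Example 2 (Grids):* Let $\mathcal V=\{0,\dots,N-1\}^\nu$ with $\nu\ge2$, so $m=N^\nu$. Use the tree of dyadic cubes that meet the grid, each hosted at its lowest corner.

For $2^j<N$, there are at most $2^\nu m2^{-j\nu}$ such cubes of side $2^j$. They partition $\mathcal V$, and the edge above each has length at most $\nu2^j$. Splitting the sum at $2^j=(m/b)^{1/\nu}$ gives
$$S(b)\le\nu\sum_j2^j\min\{2^\nu m2^{-j\nu},b\}\le c_\nu\min\{m,\ m^{1/\nu}b^{1-1/\nu}\},$$
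where $c_\nu$ depends only on $\nu$.

The levels $\ell>h$ contribute at most $c_\nu\sqrt m$ to (7). For $\ell\le h$, use the second bound of Proposition 1(ii) when $\nu=2$, and the first when $\nu\ge3$. This yields
$$\Theta\le c\sqrt m\log^2m\quad(\nu=2),$$
$$\Theta\le c_\nu\sqrt m+c_\nu m^{1/\nu}\sum_{\ell\le h}2^{\ell(1-2/\nu)}(2+h-\ell)^4=O(\sqrt m)\quad(\nu\ge3).$$
By (3) and Theorem 2, the bound for each fixed $\nu\ge3$ is optimal up to a constant among zero-respecting algorithms.

*Example 3 (Paths and rings):* Two segments, with sizes and mutual distance proportional to $m$, show that $\Lambda=\Omega(m)$. The message bound with $\Theta\le3m$ is then optimal up to a constant in the same class. On these graphs, the gain over synchronous smoothing is in the oracle calls, whose leading term drops by a factor of order $\sqrt m$.

## VI. Conclusion

Within the expected message and oracle budget of $k\ge c_0\log m$ iterations of DSAPA, MSAPA attains expected penalized error $O(G\bar R\Theta/k)$. On grids of fixed dimension at least two, this improves the synchronous bound $O(G\bar Rm/k)$ by a factor $\sqrt m$, up to logarithms. On every connected graph, the separation number determines the best dimension-free rate of zero-respecting algorithms within $O(\log^5m)$.

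Unlike DSAPA, the algorithm is randomized and uses a coordinating agent with precomputed routes. It remains open whether a protocol without a coordinator can achieve the same bounds, and whether the logarithmic gap can be closed.

## Appendix A: Proof of Proposition 1

(i) We have $\sum_{\ell\ge1}(1+|\ell-h|)^{-2}<3$ and $\sum_{\ell\ge1}h(h+\ell)^{-2}\le1$. Hence $\sum_{\ell\ge1}2^\ell\theta_\ell\le1$ and $\sum_{\ell\ge1}\theta_\ell\le\frac12$. This gives the first two claims, and also $\theta_1\le\theta_0$. The bracket in the definition of $\theta_\ell$ grows by a factor at most 4 from $\ell$ to $\ell+1$, which gives the third claim.

(ii) Keep only the first term of the bracket to get the first bound. For $\ell\le3h$, the second term of the bracket in $\theta_{\ell+1}$ is at least $1/(25h)$, which gives the second bound.

(iii) Since $\sqrt m\le2^h<2\sqrt m$, the sum is at most
$$64\sum_{\ell\le h}2^\ell(2+h-\ell)^4+m2^{-h}\le c\sqrt m .$$

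(iv) For $a>0$, splitting at $2^\ell=a^{-1/2}$ shows that $\sum_{\ell\ge0}\min\{2^{-\ell},2^\ell a\}\le4\sqrt a$. If $V_e$ is nonempty, then $\sigma=\pi(V_e)\ge1/(2m^2)$ by Definition 2. By (ii),
$$\sum_{\ell\ge0}2^{-\ell}\min\{1,b_\ell\sigma\}\le ch\sqrt\sigma+2^{-3h}\le c\log m\,\sqrt\sigma .$$
Multiply by $|e|$ and sum over $e$. ∎

## Appendix B: Proof of Proposition 2

Condition on $\bar x_{s-1}$. All random variables of the stage then take finitely many values. Sums over $\ell$ run from $0$ to $s$ unless indicated otherwise. Fix $t$, omit it from the anchors and from $v_\ell$, and put
$$\mathcal D_\ell=\mathcal D_\Phi(\bar y_\ell,v_0)\ge0,\qquad Q=\sum_\ell\theta_\ell\|z^t-\bar z_\ell\|^2 .$$

*Step 1: Sampling errors.* For $\ell<s$, let $\xi_\ell$ be the level-$\ell$ term of $g^t$ minus $\nabla\Phi(v_\ell)-\nabla\Phi(v_{\ell+1})$. Since $v_s=\bar x_{s-1}$,
$$g^t=\nabla\Phi(v_0)+\sum_{\ell<s}\xi_\ell .$$
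The vectors $v_\ell$, $v_{\ell+1}$, and $\bar z_\ell$ are determined before iteration $t_\ell$, when the sample $I_\ell^t$ is drawn. Therefore
$$\mathbb E\langle\xi_\ell,\bar z_\ell-u\rangle=0.\tag{14}$$
Independence across agents and the inequality $p_{i\ell}^{-1}-1\le1/(b_\ell\pi_i)$ give
$$\mathbb E\|\xi_\ell\|^2\le\frac B{b_\ell}\,\mathbb E\sum_i\frac{\|\nabla\phi_i(v_\ell)-\nabla\phi_i(v_{\ell+1})\|^2}{B\pi_i}.$$

Insert $\nabla\phi_i(v_0)$ into each difference and apply Lemma 2. On every sample path, the last sum is at most
$$4\big(\mathcal D_\Phi(v_\ell,v_0)+\mathcal D_\Phi(v_{\ell+1},v_0)\big)\le4(\mathcal D_\ell+\mathcal D_{\ell+1}).$$
Because this bound is pathwise, it does not matter that $v_0$ may depend on $I_\ell^t$.

By Proposition 1(i), $1/(b_\ell\theta_\ell)=\theta_{\ell+1}^2/\theta_\ell\le2\theta_{\ell+1}\le4\theta_\ell$. Hence
$$\sum_{\ell<s}\frac{\mathbb E\|\xi_\ell\|^2}{\theta_\ell}\le24B\sum_\ell\theta_\ell\,\mathbb E\mathcal D_\ell .\tag{15}$$

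*Step 2: One iteration.* From (8),
$$y^t=\tau z^t+(1-\tau)\sum_\ell\theta_\ell\bar y_\ell,\qquad\|y^t-v_0\|^2\le\tau^2Q .$$
The linearization of $\Phi$ at $v_0$ equals $\Phi(\bar y_\ell)-\mathcal D_\ell$ at $\bar y_\ell$, and it is at most $\Phi(u)$ at $u$. Lemma 2 therefore gives
$$\Phi(y^t)\le\tau\Phi(u)+\tau\langle\nabla\Phi(v_0),z^t-u\rangle+(1-\tau)\sum_\ell\theta_\ell\big(\Phi(\bar y_\ell)-\mathcal D_\ell\big)+\frac{B\tau^2}2Q.\tag{16}$$
Since $\eta g^t=\sum_\ell\theta_\ell(\bar z_\ell-z^t)$,
$$\langle g^t,z^t-u\rangle=\frac1{2\eta}\Big(\sum_\ell\theta_\ell\|\bar z_\ell-u\|^2-\|z^t-u\|^2-Q\Big).\tag{17}$$
We compare each error with the anchor of its own level. By Young's inequality,
$$-\langle\xi_\ell,z^t-u\rangle\le-\langle\xi_\ell,\bar z_\ell-u\rangle+\frac{\theta_\ell}{4\eta}\|z^t-\bar z_\ell\|^2+\frac\eta{\theta_\ell}\|\xi_\ell\|^2.\tag{18}$$

Substitute (17) and (18) into (16), take expectations, and use (14) and (15). The coefficient of $\mathbb EQ$ is at most $B\tau^2/2-\tau/(4\eta)<0$. The coefficient of $\sum_\ell\theta_\ell\mathbb E\mathcal D_\ell$ is $24B\tau\eta-(1-\tau)=\tau-\frac12\le0$. Dropping both terms leaves
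$$\begin{aligned}\mathbb E[\Phi(y^t)-\Phi(u)]\le{}&(1-\tau)\sum_\ell\theta_\ell\,\mathbb E[\Phi(\bar y_\ell^t)-\Phi(u)]\\&+24B\tau^2\,\mathbb E\Big[\sum_\ell\theta_\ell\|\bar z_\ell^t-u\|^2-\|z^t-u\|^2\Big].\end{aligned}\tag{19}$$

*Step 3: Summation.* Put $e_j=\mathbb E[\Phi(y^j)-\Phi(u)]$, so that $e_j=e_{-1}$ for all $j<0$. Jensen's inequality on each block gives
$$\sum_{t=0}^{T-1}\mathbb E[\Phi(\bar y_\ell^t)-\Phi(u)]\le2^\ell e_{-1}+\sum_{0\le j<T-2^\ell}e_j,$$
$$\sum_{t=0}^{T-1}\|\bar z_\ell^t-u\|^2\le2^\ell\|x^0-u\|^2+\sum_{j=0}^{T-1}\|z^j-u\|^2 .$$
Let $\omega=\sum_\ell2^\ell\theta_\ell\le2$. Summing (19) over $t$, with the weights $a_t$ of (9), yields
$$\sum_ta_te_t\le(1-\tau)\omega\,e_{-1}+24B\tau^2\omega\|x^0-u\|^2 .$$
Here $a_t\ge\tau>0$ and $\sum_ta_t=\tau T+(1-\tau)\omega=8+(1-\tau)\omega$.

Divide by this sum and apply Jensen's inequality. The claim follows with
$$q_s=\frac{(1-\tau)\omega}{8+(1-\tau)\omega}\le\frac15,$$
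since $24B\tau^2\omega/8\le384B/T^2$. ∎

## Appendix C: Proof of Proposition 3

A spanning tree with uniform $\pi$ has $S(b)\le m$, and hence $\Theta\le3m$. It remains to construct a design with $\Theta\le c\Lambda\log^5m$. Let $\lambda=\lceil\log m\rceil$, and let $\mathbb B(v,r)$ denote a closed ball in $\mathcal G$.

*Step 1: Ball carving.* Fix an integer $r\ge1$ and a set of agents to be clustered. A *phase* starts with the set $A$ of agents that are still unclustered.

While $A\ne\emptyset$, choose $v\in A$ and the least integer $j\ge0$ with
$$|\mathbb B(v,(j+1)r)\cap A|\le2|\mathbb B(v,jr)\cap A| .$$
Make $\mathbb B(v,jr)\cap A$ a cluster with center $v$, and delete $\mathbb B(v,(j+1)r)$ from $A$.

Minimality of $j$ gives $2^j\le m$, so each cluster lies within distance $\lambda r$ of its center. The clusters of one phase are at pairwise distance greater than $r$. They cover at least half of the agents that entered the phase, so $\lambda+1$ phases cluster all agents.

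*Step 2: The root.* Let $r_0$ be the least radius for which some ball $\mathbb B(o,r_0)$ has more than $m/4$ agents, and fix its center $o$. We claim that, for every integer $r\ge1$,
$$|\mathcal V\setminus\mathbb B(o,2\lambda r)|\le4m\Lambda/r.\tag{20}$$

Suppose first that $\lambda r<r_0$, and run one phase on $\mathcal V$. Each cluster has at most $m/4$ agents, and together they have at least $m/2$. The clusters other than the largest thus contain at least $m/4$ agents. Since $(\sum_j|A_j|^{2/3})^{3/2}\ge\sum_j|A_j|$, we get $\Lambda\ge r/4$, and (20) follows.

Suppose instead that $\lambda r\ge r_0$. The set $A'$ on the left of (20), if nonempty, is at distance at least $r$ from $\mathbb B(o,r_0)$. Hence
$$m\Lambda\ge r\min\{|A'|,m/4\}\ge r|A'|/4,$$
which again proves (20).

*Step 3: Partitions.* For $0\le j\le\lambda$, let $\mathcal P_j$ consist of the *central part* $\mathbb B(o,2\lambda2^j)$, with center $o$, and of the clusters obtained by carving its complement with $r=2^j$. Then $\mathcal P_\lambda=\{\mathcal V\}$.

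In each phase, bound the largest cluster by (20) and the other clusters by (2). Since $4^{2/3}+1<4$,
$$\sum_{C\in\mathcal P_j\text{ noncentral}}|C|^{2/3}\le4(\lambda+1)(m\Lambda2^{-j})^{2/3}.\tag{21}$$

*Step 4: The routing tree.* Create a node for each part of each $\mathcal P_j$, hosted by the center of that part. Attach the terminal of every agent to its part in $\mathcal P_0$. These edges have length at most $2\lambda$.

For each $C\in\mathcal P_j$ with $j<\lambda$, choose a uniformly random member of $C$, independently of all other choices. The parent of $C$ is the part of $\mathcal P_{j+1}$ containing that member. The edge above $C$ has length zero if $C$ is central, and length at most $5\lambda2^j$ otherwise.

The expected number of terminals below any part $C$ is $|C|$. This is clear for $j=0$. By independence and induction, for $C'\in\mathcal P_{j+1}$ the expectation equals
$$\sum_{C\in\mathcal P_j}|C|\cdot\frac{|C\cap C'|}{|C|}=|C'| .$$

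Let $u_e=(|e|\,|V_e|)^{2/3}$ and $U=\sum_eu_e$. Jensen's inequality, (21), and (3) give
$$\mathbb EU\le m(2\lambda)^{2/3}+4\lambda(\lambda+1)(5\lambda m\Lambda)^{2/3}\le c\lambda^2(\lambda m\Lambda)^{2/3}.$$
Fix an outcome with $U\le\mathbb EU$, and delete the nodes that have no terminal in their subtree. Then $U>0$ because $m\ge2$, and
$$U^{3/2}\le c\,m\Lambda\lambda^4.\tag{22}$$

*Step 5: The sampling weights.* Define
$$\frac1{\alpha_i}=\frac Um+\sum_{e:\,i\in V_e}\frac{u_e}{|V_e|},\qquad Z=\sum_i\alpha_i,\qquad\pi_i=\frac{\alpha_i}Z .$$
Then $\sum_i1/\alpha_i=2U$. The Cauchy–Schwarz inequality and the bound $\alpha_i\le m/U$ give
$$\frac{m^2}{2U}\le Z\le\frac{m^2}U .$$
Thus $\sum_i1/\pi_i=2UZ\le2m^2$, and we have a design.

If $|e|>0$, each $i\in V_e$ satisfies $\alpha_i\le|V_e|/u_e$, so $\pi(V_e)\le|V_e|^2/(u_eZ)$. Consequently,
$$\sum_e|e|\sqrt{\pi(V_e)}\le Z^{-1/2}\sum_eu_e\le\frac{\sqrt2\,U^{3/2}}m .$$
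Combining this with (22), (3), and Proposition 1(iv) gives $\Theta\le c\Lambda\log^5m$. ∎
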